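# Routing and Sorting on the Congested Clique with One Bit per Link

Claude

*Autonomous unpublished manuscript*

## Abstract

In the congested clique of $n$ nodes, a link usually carries $\Theta(\log n)$ bits per round, enough for an address. We show that constant-round routing and sorting do not depend on this, provided that nodes know which link leads to which node. If each node sends and receives at most $n$ bits, in a pattern not known in advance, all bits can be delivered deterministically in $O(1)$ rounds with one bit per link. This strengthens Lenzen's routing theorem and refutes his informal argument that short messages do not help. For every bandwidth $B\ge1$, we show that sorting $N$ keys per node from $\{0,\dots,U\}$ takes $\Theta\big(1+\log\binom{N+U}{N}/(nB)\big)$ rounds, where $U$ is at most polynomial in $n$ and $N$ is arbitrary. We also label the connected components of a graph deterministically in $O(1)$ one-bit rounds. If nodes know their links only by port numbers, routing $n$ bits per node takes $\Theta(1+(\log n)/B)$ rounds.

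## 1 Introduction & Related Work

A message that travels through a relay normally carries the address of its destination. This is one reason why models of distributed computing allow $\Theta(\log n)$ bits per message. When the content is a single bit, the address accounts for almost all of the communication. Is this cost necessary?

The congested clique is a natural place to ask, since its topology creates no bottlenecks. With $O(\log n)$ bits per link, Lenzen [13] gave deterministic constant-round algorithms for routing $n$ messages per node and for sorting $n$ keys per node, following randomized solutions [14, 17]. Later work extended routing to other networks [9] and sorting to long keys [10].

Smaller bandwidths have been studied as well. If all nodes know the communication pattern, relays need no addresses and two rounds suffice [4, 13]. The circuit simulations of Drucker, Kuhn, and Oshman [6] use patterns fixed by the circuit. The fault-tolerant one-bit routing scheme of Fischer and Parter [8] also assumes that all nodes know the targets of all messages. For unknown patterns and one-bit links, the best bound we are aware of is $O(\log n)$ rounds, obtained by simulating Lenzen's algorithm.

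Lenzen considers this case in [13, Section 6.2]. He argues informally that relays must learn the destinations of $\Omega(n^2)$ messages, at a cost of $\Omega(n^2\log n)$ bits, and concludes that shorter messages make the task no easier. For sorting, he identifies keys of $o(\log n)$ bits as the case in which his bounds may not be tight.

There is room in this argument. If a source orders its $n$ messages by destination, it can describe all the destinations in $2n$ bits. The difficulty is that spreading the messages over relays destroys this description. A relay that gets one message from each source sees an essentially arbitrary sequence of $n$ destinations. Sorting has a similar difficulty: a multiset of keys can have a short encoding that is lost when its keys are dealt out to many nodes.

### Contribution

We show that short descriptions can be maintained throughout a computation. Let $B\ge1$ be the number of bits per link and round. Except in the last item, nodes know their neighbors' identifiers, as in [13]. All algorithms are deterministic, and all lower bounds allow randomization.

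- **Routing:** If each node sends and receives at most $L$ bits, delivery takes $\Theta(1+L/(nB))$ rounds. Twelve rounds suffice with bandwidth $O(\lceil L/n\rceil)$. The case $L=\Theta(n\log n)$ is Lenzen's theorem. The case $L=n$, $B=1$ improves $O(\log n)$ rounds to $O(1)$. (Section 3)
- **Sorting:** Sorting $N$ keys per node from $\{0,\dots,U\}$, with $U\le n^{O(1)}$ and no data attached to the keys, takes $\Theta\big(1+\log\binom{N+U}{N}/(nB)\big)$ rounds. This includes all small key sizes. For instance, constant time suffices for $N=U=n$ with one-bit links, and for $N=U=\Theta(n\log n)$ at the usual bandwidth. We also give a tight bound for computing each key's index among the distinct keys. (Section 4)
- **Connected components:** Component labels can be computed in $O(1)$ rounds with $B=1$. The best previous bound we know is $O(\log n)$ bits per link in total [11, 15]. If nodes must broadcast their bit, $\Omega(\log n)$ rounds are necessary [16]. (Section 5)
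- **Unknown neighbors:** With port numbers only, routing with $L=n$ takes $\Theta(1+(\log n)/B)$ rounds. A logarithmic cost is thus unavoidable in that model, but it has to be paid only once. (Section 6)

Several ingredients are classical. We spread data over relays as in Valiant and Brebner [18], write lengths in unary as in Elias [7], and encode multisets by enumeration [3]. The main new steps are a packet format that keeps the total address information at $O(n+L)$ bits per node in every step, and a way to merge compressed multisets without expanding them.

## 2 Model

The nodes are $V=\{1,\dots,n\}$, with $n\ge2$. In each synchronous round, every node sends a string of exactly $B$ bits to every node, and these strings may differ. In particular, silence cannot convey information. Until Section 6, each node knows the identifier at the other end of each link. The numerical parameters of a problem are known to all nodes, and local computation is unrestricted. Logarithms are binary. In Sections 4 and 5 we assume that $n$ exceeds a suitable constant, as otherwise every node can send its whole input to all others.

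A randomized algorithm may use shared coins and must succeed with probability at least $2/3$ on every input. We use the following *counting bound*. Suppose that $2^h$ instances, $h\ge1$, give some node the same input but require pairwise different outputs from it. For fixed coins, this node has at most $2^{r(n-1)B}$ possible outputs after $r$ rounds. Hence $2^{r(n-1)B}\ge\frac23 2^h$, which gives $r=\Omega(1+h/(nB))$.

## 3 Routing

We measure an instance by its number of bits.

**Problem 3.1 (Routing with load $L$).** For every $j\in V$, node $i$ is given a possibly empty bit string $x_{ij}$. For a known $L\ge 1$,
$$\sum_j|x_{ij}|\le L\quad\text{for all }i,\qquad \sum_i|x_{ij}|\le L\quad\text{for all }j.$$
Initially, only node $i$ knows $x_{ij}$ or its length. Node $j$ must output $(x_{1j},\dots,x_{nj})$.

Until the main theorem, assume that $n=m^2$ and identify $V$ with the grid $\mathbb Z_m\times\mathbb Z_m$. Node $(a,b)$ lies in row $a$ and column $b$.

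### 3.1 Communication within Rows and Columns

For strings $y_1,\dots,y_t$, define
$$\langle y_1,\dots,y_t\rangle:=1^{|y_1|}0\,y_1\;\cdots\;1^{|y_t|}0\,y_t .$$
This string has $t+2\sum_e|y_e|$ bits. A node that knows $t$ can decode it even when it is followed by padding.

**Lemma 3.2.** *Suppose that each node has a string of $\ell m$ bits for each node of its row, where the integer $\ell$ is known. The strings can be delivered in 2 rounds with bandwidth $\ell$. The same holds for columns.*

*Proof.* Node $(a,b)$ cuts its string for $(a,b')$ into $m$ parts of $\ell$ bits and sends part $z\in\mathbb Z_m$ to $(z,b+b')$. Relay $(z,y)$ forwards what it received from $(a,b)$ to $(a,y-b)$. For a fixed sender, the map $(z,b')\mapsto(z,b+b')$ is a bijection. For a fixed receiver, so is $(z,b)\mapsto(z,b+b')$. Thus each link carries one part per round, and the receiver can identify each part by its link. ∎

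Within a row, unknown lengths cost little. The next lemma is a bit-level version of a standard two-phase method for systems with few processors [2, 5].

**Lemma 3.3.** *Let $\lambda$ be a positive integer. An instance of load $\lambda n$ in which all nonempty strings stay within rows can be solved in 4 rounds with bandwidth $2\lambda+3$. The same holds for columns.*

*Proof.* For $i,j$ in the same row, append a 1 to $x_{ij}$, followed by the fewest zeros that make the length a multiple of $m$. Cut the result into $m$ equal parts $x_{ij}^s$, $s\in\mathbb Z_m$. Each has at most $|x_{ij}|/m+1$ bits.

Node $i$ sends $\langle x_{ij}^s\rangle_j$ to the node in column $s$ of its row. That node then sends $\langle x_{ij}^s\rangle_i$ to $j$. Each tuple has $m$ entries and at most
$$m+2(\lambda n/m+m)=(2\lambda+3)m$$
bits, so after padding Lemma 3.2 applies to both steps. Node $j$ concatenates the parts and removes the appended suffixes. ∎

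### 3.2 Solving the Routing Problem

Let $\lambda:=\lceil L/n\rceil$. For each row $c$, node $i$ concatenates $x_{i,(c,0)},\dots,x_{i,(c,m-1)}$ and cuts the result into $p_{ic}$ segments of $\lambda m$ bits. The last segment may be shorter.

A segment $P$ consists of possibly empty substrings $y_0(P),\dots,y_{m-1}(P)$, where $y_d(P)$ is destined for $(c,d)$. Its *packet* is $\langle y_0(P),\dots,y_{m-1}(P)\rangle$, padded to exactly $3\lambda m$ bits. A packet therefore describes the destinations of its bits within row $c$. Each packet is cut into $m$ *slices* of $3\lambda$ bits.

**Lemma 3.4.** *Each node creates at most $2m$ packets, and at most $2n$ packets are created for each row.*

*Proof.* If node $i$ has $\ell_{ic}$ bits for row $c$, then $p_{ic}\le1+\ell_{ic}/(\lambda m)$. Summing over $c$ and using $\sum_c\ell_{ic}\le\lambda n$ gives $2m$. Summing over $i$ and using $\sum_i\ell_{ic}\le m\lambda n$ gives $2n$. ∎

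Slice $s$ of every packet will travel through column $s$. All nodes of a destination row then see the same list of packets and can divide it among themselves without further coordination. Let $u_{ic}^s$ be the concatenation of the $s$-th slices of node $i$'s packets for row $c$.

> **Algorithm 1: Routing.**
>
> 1. Each node $i$ in row $a$ sends $\langle u_{ic}^s\rangle_{c\in\mathbb Z_m}$ to $(a,s)$, for every $s$.
> 2. Node $(a,s)$ sends $\langle u_{ic}^s\rangle_{i\in\text{row }a}$ to $(c,s)$, for every $c$.
> 3. The nodes of row $c$ number its packets from 0, by source and then by segment. *Share* $t\in\{0,\dots,m-1\}$ consists of the packets with numbers in $[2mt,2m(t+1))$. Node $(c,s)$ sends its slices of share $t$ to $(c,t)$.
> 4. Node $(c,t)$ assembles and decodes these packets. It sends $\langle y_d(P)\rangle_{P\in\text{share }t}$ to $(c,d)$, for every $d$.
> 5. Node $(c,d)$ concatenates, for each source, the strings $y_d(P)$ of that source's packets.

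**Lemma 3.5.** *Algorithm 1 solves Problem 3.1 in 12 rounds with bandwidth $29\lambda$.*

*Proof.* Since $|u_{ic}^s|=3\lambda p_{ic}$, after Step 2 every node of row $c$ knows $p_{ic}$ for all $i\in V$. These nodes therefore agree on the numbering, the sizes of the shares, and the source of every packet. By Lemma 3.4, the shares cover all packets. Thus all tuples can be decoded, and Step 5 recovers every $x_{i,(c,d)}$.

We bound the communication using Lemma 3.4.

In Step 1, each string has at most $m+2\cdot3\lambda\cdot2m\le13\lambda m$ bits. Lemma 3.2 delivers these strings in 2 rounds.

In Step 2, a node sends $m$ tuples of $m$ entries each. Together they contain at most $m\cdot2m=2n$ slices. It also receives $m$ tuples of $m$ entries, containing at most $2n$ slices. The load is at most $n+2\cdot3\lambda\cdot2n\le13\lambda n$. All strings stay within columns, so Lemma 3.3 delivers them in 4 rounds with bandwidth $26\lambda+3\le29\lambda$.

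In Step 3, each string has at most $6\lambda m$ bits, and its length is known to the receiver. Lemma 3.2 gives 2 rounds.

In Step 4, a node sends at most $m\cdot2m+2\cdot2m\cdot\lambda m\le6\lambda n$ bits. It receives one entry per packet for its row, and these entries contain at most $L$ bits in total. It thus receives at most $2n+2L\le4\lambda n$ bits. Lemma 3.3 gives 4 rounds with bandwidth $12\lambda+3$. ∎

**Theorem 3.6.** *For every $n$, Problem 3.1 can be solved deterministically in 12 rounds with bandwidth $116\lceil L/n\rceil$. For every $B\ge1$, its deterministic and randomized round complexities are $\Theta(1+L/(nB))$.*

*Proof.* We have $\lceil\sqrt n\rceil^2\le2n$. Add virtual nodes that send and receive only empty strings until the number of nodes is $\lceil\sqrt n\rceil^2$. Each real node simulates at most one of them, so each real link serves at most four links of the larger clique. Lemma 3.5 gives the first claim.

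With bandwidth $B$, replace each round by $\lceil116\lambda/B\rceil$ rounds. For the lower bound, apply the counting bound to a node that receives an arbitrary $L$-bit string from another node. ∎

Concatenating messages with the same source and destination answers the question of [13, Section 6.2].

**Corollary 3.7.** *Let $M\ge1$. If each node is the source and the destination of at most $n$ messages of $M$ bits, then $O(1)$ rounds with bandwidth $M$ deliver all messages. Receivers also learn the source of each message and the order of the messages they get from each source.*

From now on, an *exchange of load $L$* is one application of Theorem 3.6.

## 4 Sorting

**Problem 4.1 (Sorting).** Each node is given a multiset of $N$ keys from $\{0,\dots,U\}$, where $N,U\ge1$. Node $j$ must output *batch $j$*, the multiset of keys at positions $(j-1)N+1,\dots,jN$ in the sorted list of all keys.

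Throughout this section, $U\le n^\kappa$ for a constant $\kappa\ge1$, on which hidden constants may depend. A node has $2^H$ possible inputs, where
$$H=H(N,U):=\log\binom{N+U}{N}.$$
Our goal is to sort with $O(1)$ exchanges of load $O(n+H)$.

### 4.1 Moving Compressed Multisets

For small amounts of control information we use [13, Theorem 4.5]: a clique of $r$ nodes with bandwidth $O(\log r)$ can deterministically sort $r$ keys per node, each of $O(\log r)$ bits, in $O(1)$ rounds.

**Lemma 4.2.** *Suppose that each node holds $O(\sqrt n)$ records, each consisting of a label and a value of $O(\log n)$ bits. Order the records by label, breaking ties by holder and local number. Fix an associative operation for which products of consecutive values have $O(\log n)$ bits. Then $O(1)$ exchanges of load $O(n)$ tell the holder of each record the product of all preceding values.*

*Proof.* Take $r=\Theta(n^{3/4})$ with a sufficiently large constant. Each of the first $r$ nodes collects the records of at most $\lceil n/r\rceil$ nodes, tagged with their origins, and pads them with dummies to $r$ records. These nodes sort the records by the cited algorithm. Each sends the product of its batch to the other $r-1$. They can now compute all prefix products and return them to the origins. Every step has load $O(r\log n)=O(n)$. ∎

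Addition gives prefix sums. The operation that returns its right operand unless it is blank, and otherwise its left operand, gives each record the nearest preceding nonblank value. This lets us detect duplicates. It also lets us look up table entries, by ordering each query directly after the entry it asks for.

Until Lemma 4.7, assume that $N<nU$, so that keys and counts have $O(\log n)$ bits. Let $q:=\lceil n^{1/4}\rceil$. A *piece* consists of an interval of keys $[u,u']$, called its *window*, and a nonempty multiset $X$ of at most $nN$ keys from that interval. Its *size* is $k=|X|$, its *width* is $w=u'-u$, and its *weight* is
$$\frac kN+\frac wU+\frac1{q^2}.$$

**Lemma 4.3.** *Pieces have a self-delimiting encoding in which $t$ pieces of total size $O(N)$ and total width $O(U)$ take $O(H+t\log n)$ bits. In particular, pieces of total weight $O(1)$ take $O(n+H)$ bits.*

*Proof.* Write $u$, $u'$, and $k$, followed by the index of $X$ among the $\binom{k+w}{k}$ possible multisets. Let $\alpha:=\log(1+U/N)$ and $\beta:=\log(1+N/U)$. Since $2^{-\alpha}+2^{-\beta}=1$, the binomial theorem gives
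$$\log\binom{k+w}{k}\le\alpha k+\beta w.$$
The total length is therefore $O(\alpha N+\beta U+t\log n)$.

The binomial distribution with $N+U$ trials and success probability $2^{-\alpha}$ has its mode at $N$. Hence $2^{H-\alpha N-\beta U}\ge1/(N+U+1)$. As $2^H\ge N+U\ge2$, we obtain $\alpha N+\beta U\le3H$.

Finally, total weight $O(1)$ implies $t=O(q^2)=O(\sqrt n)$. ∎

**Lemma 4.4 (Regrouping).** *Suppose that each node holds pieces of total weight at most a known constant $C$, and that pieces are ordered by labels as in Lemma 4.2. Using $O(1)$ exchanges of load $O(n+H)$, they can be moved so that*

1. *each node holds consecutive pieces of total weight at most $2C$, and*
2. *any run of consecutive pieces of total weight $W$ occupies at most $2+W/C$ nodes.*

*Proof.* Each node has at most $Cq^2$ pieces, and weights are multiples of $1/(NUq^2)$. By Lemma 4.2, the holder of a piece can learn the total weight $\sigma<Cn$ of its predecessors. It sends the piece and its label to node $1+\lfloor\sigma/C\rfloor$.

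The values $\sigma$ assigned to one node lie in an interval of length $C$, and no piece weighs more than $C$. This gives the first property. The values $\sigma$ of a run differ by at most $W$, which gives the second. Lemma 4.3 bounds the load. ∎

### 4.2 Merging the Inputs

Fix a tree of windows with root $[0,U]$ and depth $d:=\lceil\log_q(U+1)\rceil=O(1)$. Each window $I$ at depth less than $d$ is partitioned into at most $q$ child windows of at most $\lceil|I|/q\rceil$ elements. Windows at depth $d$ contain a single key.

Refining every window down to depth $d$ would create too many pieces. We therefore keep refining only two pieces per node, which will include all pieces whose window is shared with another node.

> **Algorithm 2: Merging.** Initially, the input of each node is one *active* piece with the root window. For $t=1,\dots,d$:
>
> 1. Split each active piece along the children of its window, dropping empty parts.
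> 2. Regroup the resulting pieces, ordered by the left ends of their windows.
> 3. At each node, unite the received pieces that have the same window.
> 4. If $t<d$, the first and the last of these pieces at each node are active. All others become *final* and take no further part. If $t=d$, all become final.

**Lemma 4.5.** *Algorithm 2 uses $O(1)$ exchanges of load $O(n+H)$. It partitions the keys into $O(nq)$ final pieces, of total weight $O(1)$ at each node. Any two final pieces have either disjoint windows or the same one-element window.*

*Proof.* A node starts with weight at most $C_0:=3$, and it enters each iteration with at most two active pieces. Splitting a piece preserves total size and does not increase total width. It thus adds at most $q/q^2\le1$ to the weight. Uniting pieces does not increase weight. By Lemma 4.4, the pieces that a node holds from iteration $t$ have weight at most $C_t:=2(C_{t-1}+2)$. Each iteration creates at most $2nq$ pieces. Since $d=O(1)$, the bounds follow.

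Suppose that a piece with window $I$ becomes final in iteration $t<d$. Its node also received an earlier and a later window in that iteration. Since it received consecutive pieces, it received all pieces with window $I$. They are now united, and no piece is ever created at a descendant of $I$. Two windows of the tree intersect only if they lie on a common path from the root. Hence two final pieces with intersecting windows must belong to the same leaf. ∎

### 4.3 Sorting All Keys

The final pieces determine the sorted order. Sending them directly to their destinations could be too expensive, because one batch may consist of many small pieces, each with a header. One more regrouping avoids this.

> **Algorithm 3: Sorting for $N<nU$.**
>
> 1. Run Algorithm 2.
> 2. Order the final pieces by the left ends of their windows, and compute prefix sums of their sizes. This assigns a position to every key.
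> 3. Cut the pieces at batch boundaries into *fragments*. Give each fragment the smallest window containing its keys.
> 4. Regroup the fragments, labeled by their first positions.
> 5. For each $j$, every node holding fragments of batch $j$ unites them into one piece with the smallest possible window and sends it to node $j$.

**Lemma 4.6.** *If $N<nU$, Algorithm 3 solves Problem 4.1 with $O(1)$ exchanges of load $O(n+H)$.*

*Proof.* By Lemma 4.5, listing the final pieces in the order of Step 2, each sorted internally, lists all keys in sorted order. This proves correctness. Lemma 4.2 implements Step 2.

A final piece has size $O(N)$, so it yields $O(1)$ fragments. These are consecutive parts of a sorted list, so their widths sum to at most the width of the piece. Thus there are $O(nq)$ fragments, and each node still holds weight $O(1)$. Lemma 4.4 implements Step 4.

Afterwards, each node holds $O(N)$ keys at consecutive positions. In Step 5 it therefore sends $O(1)$ pieces, each of size at most $N$ and width at most $U$.

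Now consider receiver $j$. The fragments of batch $j$ are consecutive, with total size $N$ and total width at most $U$. Their weight is at most $2+O(nq)/q^2=O(n/q)$, so they occupy $O(n/q)$ nodes by Lemma 4.4. Node $j$ thus receives $O(n/q)$ pieces. These are again consecutive parts of a sorted list, of total size $N$ and total width at most $U$. By Lemma 4.3, they take $O(H+(n/q)\log n)=O(n+H)$ bits. ∎

In the remaining case, the multiplicities may be very long numbers. We add them one bit position at a time, building on [13, Section 6.3].

**Lemma 4.7.** *If $N\ge nU$, all nodes can learn the total multiplicity of every key with four exchanges of load $O(n+H)$.*

*Proof.* Let $g:=\lceil\log(n+1)\rceil$, and let $b$ be the least multiple of $g$ with $2^b>N$. Each node writes its multiplicities in binary, obtaining a string of $M:=(U+1)b$ bits. Since $U\le n^\kappa\le(N/U)^\kappa$, we have $\log N\le(\kappa+1)\log(N/U)$. Together with $b=O(\log N)$ and $H\ge U\log(N/U)$, this gives $M=O(H)$.

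First, assign the $M$ positions evenly to the nodes. Each node receives everybody's bits at its positions and counts the ones at each position. The load is at most $n\lceil M/n\rceil$.

Second, divide the positions into $M/g$ blocks of $g$ consecutive positions, and assign the blocks evenly. The node in charge of a block receives its counts $t_0,\dots,t_{g-1}$, listed by increasing significance, and computes $\sum_e2^et_e<2^{2g}$. The load is $O(gM/n+g^2)$.

The block sums form a string of $2M$ bits. The third exchange spreads this string evenly over the nodes. In the fourth, each node sends its part to everyone. Both have load $O(M+n)$. Every total multiplicity is now obtained by shifting and adding the corresponding block sums. ∎

**Theorem 4.8.** *For $U\le n^\kappa$ and all $N,B\ge1$, the deterministic and randomized round complexities of Problem 4.1 are*
$$\Theta\left(1+\frac1{nB}\log\binom{N+U}{N}\right).$$

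*Proof.* Lemmas 4.6 and 4.7, with Theorem 3.6, give the upper bound. For the lower bound, give node 1 an arbitrary input and all other nodes only zeros. Node $n$ must output the input of node 1, so the counting bound applies with $h=H$. ∎

The same method settles the second formulation of sorting in [13]. Let $\rho(u)$ be the number of distinct keys in the system that are smaller than $u$.

**Corollary 4.9.** *For $U\le n^\kappa$, telling each node $\rho(u)$ for all its keys $u$ takes $\Theta\big(1+H(\min\{N,U\},U)/(nB)\big)$ rounds, with or without randomization.*

*Proof.* By dropping duplicates locally, we may assume that $N\le U+1$. Since $H(U+1,U)\le H(U,U)+1$, it suffices to use $O(1)$ exchanges of load $O(n+H)$.

Run Algorithm 2. Using Lemma 4.2, mark each final piece whose predecessor has the same window. Then compute prefix sums of the numbers of distinct keys, with marked pieces contributing zero. The value of $\rho$ at the smallest key of a piece is its prefix sum, minus one if the piece is marked. Thus $\rho$ is known on all final pieces.

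Now undo the iterations in reverse order. For every multiset $X$ that a node received in an iteration, it returns the multiset $\rho(X)$ to the sender, with the smallest possible window. Since $0\le\rho(u')-\rho(u)\le u'-u$ for $u\le u'$, the answer weighs no more than the original piece. The sender matches keys with answers in sorted order. This proves the upper bound.

For the lower bound, let $K:=\min\{N,\lceil U/2\rceil\}$ and $g:=\lfloor(U+1)/K\rfloor\ge2$. Take $K$ disjoint intervals of $g$ keys, and give node 1 the largest key of each. For each interval, choose a number in $\{0,\dots,\min\{g,n\}-1\}$. Give that many other keys of the interval to distinct other nodes. Fill up all inputs with copies of a fixed key of node 1.

The output of node 1 determines all the chosen numbers. Since $g\le n^\kappa+1$, the counting bound applies with $h=K\log\min\{g,n\}=\Omega(K\log g)$. Finally, $K\le\min\{N,U\}\le2K$ gives
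$$H(\min\{N,U\},U)\le2K\log(2eU/K)=O(K\log g).\qquad∎$$

## 5 Connected Components

Suppose that each node knows its neighbors in an undirected graph $G$ on $V$. We want two nodes to output the same label exactly when they are connected in $G$.

Nowicki [15] computes a spanning forest of an $r$-vertex graph, and hence such labels, deterministically in $O(1)$ rounds on $r$ nodes with bandwidth $O(\log r)$. For $r=O(n/\log n)$, each of these rounds is an exchange of load $O(n)$. It therefore suffices to reduce the number of vertices by a logarithmic factor.

We grow neighborhoods and contract them to sampled centers, as in [1]. To grow them in constant time, we use the partition into tuples from [4]. Let $\delta:=\lceil\log^2n\rceil$.

**Lemma 5.1.** *With $O(1)$ exchanges of load $O(n)$, each vertex $v$ can learn a list $R_v$ of $\delta$ vertices of its component, or its whole component if that is smaller.*

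*Proof.* We maintain lists $R_v$ of at most $\delta$ vertices of $v$'s component. Say that the lists have *radius $r$* if each $R_v$ with fewer than $\delta$ elements contains all vertices within distance $r$ of $v$. Closed neighborhoods, truncated to $\delta$ elements, have radius 1.

Divide $V$ evenly into $T:=\lceil\log^4n\rceil$ groups, and let $k:=\lfloor\log n/(2\log T)\rfloor$. Assign a different helper node to each of the $T^k\le\sqrt n$ tuples of $k$ groups. A helper collects the lists of all vertices in its groups and regards $R_u$ as a set of arcs leaving $u$. To each such vertex $v$, it returns the vertices reachable from $v$, truncated to $\delta$ elements. The new list of $v$ is the union of its answers, again truncated to $\delta$ elements. The load is
$$O\big((kn/T+\sqrt n)\,\delta\log n\big)=O(n).$$

Suppose that the old lists have radius $r$ and that the new list of $v$ has fewer than $\delta$ elements. Then neither this list nor any answer to $v$ was truncated. Every path of at most $k$ arcs from $v$ is seen by some helper, so its end is in the new list. Hence every vertex $u$ reachable by fewer than $k$ arcs has $|R_u|<\delta$, and $R_u$ contains the ball of radius $r$ around $u$. It follows by induction on the number of arcs that the new list contains the ball of radius $rk$ around $v$.

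Three iterations give radius $k^3\ge\delta$. A ball of radius $\delta$ with fewer than $\delta$ vertices is a whole component. ∎

Call $v$ *large* if $|R_v|=\delta$. All other vertices already know their components.

**Lemma 5.2.** *With $O(1)$ exchanges of load $O(n)$, one can deterministically select $O(n/\log n)$ centers so that each large vertex knows a center in its component.*

*Proof.* Consider a uniformly random prime $p\in[n^{1/8},2n^{1/8}]$ and uniform $a,b\in\mathbb Z_p$. Mark vertex $u$ if $(au+b)\bmod p<p/\log n$. For each $p$, this has probability between $1/\log n$ and $2/\log n$. The centers are the marked vertices and the large vertices whose lists contain no marked vertex.

Fix a large vertex $v$. Of the $\Omega(n^{1/8}/\log n)$ primes, at most $8\delta^2$ divide a difference of two distinct elements of $R_v$. For every other prime, the marks in $R_v$ are pairwise independent. By Chebyshev's inequality, $R_v$ then has no marked vertex with probability at most $(\log n)/\delta\le1/\log n$. The expected number of centers is thus $O(n/\log n)$.

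Assign a different node to each of the $O(n^{3/8})$ triples $(p,a,b)$. Every vertex sends that node one bit, saying whether it would be a center. These nodes exchange their counts, and the first node with the smallest count announces itself to everyone with one bit. Each large vertex now picks a marked vertex of its list, or itself if there is none. ∎

**Theorem 5.3.** *Connected components can be labeled deterministically in $O(1)$ rounds with bandwidth 1.*

*Proof.* Apply Lemmas 5.1 and 5.2. Using Lemma 4.2, number the centers within $\{1,\dots,r\}$, for a known $r=\Theta(n/\log n)$, and let each large vertex look up the number of its center. Identifying large vertices with the same center preserves their partition into components.

To build the contracted graph, we first sparsify $G$ as in [12]. Divide $V$ evenly into $\lfloor\sqrt n\rfloor$ groups, and assign a different node to each ordered pair of groups. This node collects the corresponding block of the adjacency matrix and the center numbers of the vertices involved. The load is $O(n)$. It keeps a spanning forest of the block's edges between large vertices, which has $O(\sqrt n)$ edges. The union of these forests preserves connectivity among the large vertices.

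Replace endpoints by center numbers, discard loops, and remove duplicate edges by Lemma 4.2. Send each remaining edge $\{z,z'\}$ to nodes $z$ and $z'$. This has load $O(r\log n)=O(n)$. Nodes $1,\dots,r$ now simulate Nowicki's algorithm, and each large vertex looks up the label of its center by Lemma 4.2. Every other vertex outputs the smallest identifier in its component, with a flag to distinguish the two kinds of labels.

By Theorem 3.6, each of the $O(1)$ exchanges takes $O(1)$ one-bit rounds. ∎

## 6 Varying the Initial Knowledge

Algorithm 1 relies on knowing where each link leads. In the *port-numbering model*, a node knows its own identifier, but knows its links only by arbitrary local numbers $1,\dots,n-1$. The input and output strings of Problem 3.1 are indexed by these numbers. Here a logarithmic cost is necessary, even with arbitrary coding and only one nonempty string.

**Theorem 6.1.** *In the port-numbering model, the deterministic and randomized round complexities of Problem 3.1 with $L=n$ are $\Theta(1+(\log n)/B)$.*

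*Proof.* For the upper bound, nodes exchange identifiers and apply Theorem 3.6.

For the lower bound, node 1 has a uniformly random string $x\in\{0,1\}^n$ for its port 1, which leads to node 2. Its other ports are connected to nodes $3,\dots,n$ by an independent, uniformly random bijection $\pi$. All other port numberings are fixed, and all other strings are empty. Given an $r$-round algorithm, fix its coins so that it succeeds with probability at least $2/3$ over $x$ and $\pi$.

A *transcript* is a tuple $\theta=(\theta_2,\dots,\theta_n)$, where $\theta_v$ lists the $2rB$ bits exchanged between nodes 1 and $v$. Its *type* consists of $\theta_2$ and the multiset $\{\theta_3,\dots,\theta_n\}$. With $\tau:=4^{rB}$, there are at most $\tau n^\tau$ types.

By induction on the rounds, $\theta$ occurs exactly when both of the following hold.

1. Given the messages of node 1 in $\theta$, the other nodes respond as in $\theta$.
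2. Given the messages of the other nodes in $\theta$, node 1 responds as in $\theta$.

The first condition depends on neither $x$ nor $\pi$. When it holds, $\theta$ determines the string $\operatorname{out}(\theta)$ that node 2 outputs for its link to node 1. We may assume that this string has $n$ bits.

For fixed $x$, the probability of the second condition over $\pi$ is unchanged when $\theta_3,\dots,\theta_n$ are permuted. It is therefore a function $f(x,z)$ of $x$ and the type $z$.

Let $A_z$ be the set of transcripts of type $z$ that satisfy the first condition. For every $x$, the quantity $|A_z|f(x,z)$ is the probability that type $z$ occurs, so it is at most 1. The success probability is thus
$$2^{-n}\sum_z\sum_{\theta\in A_z}f(\operatorname{out}(\theta),z)\le2^{-n}\tau n^\tau .$$
This is at least $2/3$ only if $r\ge1$ and $\tau=\Omega(n/\log n)$. Hence $rB\ge\frac12(\log n-\log\log n)-O(1)$. ∎

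## References

[1] A. Andoni, Z. Song, C. Stein, Z. Wang, and P. Zhong. Parallel Graph Connectivity in Log Diameter Rounds. In *Proc. FOCS*, 2018.

[2] D. A. Bader, D. R. Helman, and J. JáJá. Practical Parallel Algorithms for Personalized Communication and Integer Sorting. *ACM Journal of Experimental Algorithmics*, 1, 1996.

[3] T. M. Cover. Enumerative Source Encoding. *IEEE Transactions on Information Theory*, 19(1), 1973.

[4] D. Dolev, C. Lenzen, and S. Peled. "Tri, Tri Again": Finding Triangles and Small Subgraphs in a Distributed Setting. In *Proc. DISC*, 2012.

[5] Q. Dong, Y. Wang, and K. Yi. Communication-Oblivious Permutation and Sorting. arXiv:2610.39922, 2026.

[6] A. Drucker, F. Kuhn, and R. Oshman. On the Power of the Congested Clique Model. In *Proc. PODC*, 2014.

[7] P. Elias. Efficient Storage and Retrieval by Content and Address of Static Files. *Journal of the ACM*, 21(2), 1974.

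[8] O. Fischer and M. Parter. All-to-All Communication with Mobile Edge Adversary: Almost Linearly More Faults, For Free. arXiv:2505.05735, 2025.

[9] M. Ghaffari and B. Wang. Lenzen's Distributed Routing Generalized: A Full Characterization of Constant-Time Routability. In *Proc. STOC*, 2024.

[10] S. Golan and M. Kraus. String Problems in the Congested Clique Model. arXiv:2504.08376, 2025.

[11] T. Jurdziński and K. Nowicki. MSF and Connectivity in Limited Variants of the Congested Clique. arXiv:1703.02743, 2017.

[12] J. H. Korhonen. Deterministic MST Sparsification in the Congested Clique. arXiv:1605.02022, 2016.

[13] C. Lenzen. Optimal Deterministic Routing and Sorting on the Congested Clique. In *Proc. PODC*, 2013. arXiv:1207.1852.

[14] C. Lenzen and R. Wattenhofer. Tight Bounds for Parallel Randomized Load Balancing. In *Proc. STOC*, 2011.

[15] K. Nowicki. A Deterministic Algorithm for the MST Problem in Constant Rounds of Congested Clique. In *Proc. STOC*, 2021. arXiv:1912.04239.

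[16] S. Pai and S. V. Pemmaraju. Connectivity Lower Bounds in Broadcast Congested Clique. arXiv:1905.09016, 2019.

[17] B. Patt-Shamir and M. Teplitsky. The Round Complexity of Distributed Sorting. In *Proc. PODC*, 2011.

[18] L. G. Valiant and G. J. Brebner. Universal Schemes for Parallel Communication. In *Proc. STOC*, 1981.
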